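# The Linear Team Without Communication: The Cost of Decentralization Under Free Disposal

Claude

*Autonomous unpublished manuscript*

## Introduction

In his paper on the linear team [1], Radner studied a firm that maximizes $E\sum_i\gamma_i\alpha_i(y_i)$. Each activity level $\alpha_i$ is set by a manager who sees only $y_i$, and the vector of levels must lie in a convex set $C$ with probability one. The paper ends on a difficulty. Each manager has to leave room for whatever the others might do, so much of the information goes unused. Radner suggested that this might be cured by allowing violations and repairing them at a cost. Here we determine how far the cure goes.

We compare the team with a firm that pools all its information. There are $n$ activities. The set $C$ is non-random, compact and convex, and allows free disposal; otherwise it is arbitrary. The state consists of independent sources with arbitrary distributions. Each manager sees at most $r$ sources, and these determine his own coefficient $\gamma_i$. For fixed $r$, the worst-case ratio of the pooled payoff to the best team payoff has exactly the following order.

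| Treatment of the constraint | Order of the ratio |
|---|---|
| It must hold with probability one | $n$ |
| It may fail with probability $\delta\ge n^{-c}$ ($c$ fixed), and nothing is earned when it fails | $(\log n)^r$ |
| The excess is cancelled, at a fee of $\kappa$ times its profit ($\kappa\ge1$ fixed) | $(\log n/\log\log n)^r$ |

Theorem 1 gives the order for every $\delta$ and every $\kappa\ge1$. The number of inequalities defining $C$ plays no part. One rule attains the logarithmic bounds: each manager operates at a fixed fraction of the level that, given what he knows, he would expect the pooled firm to assign him.

Groves and Radner [2] and Arrow and Radner [3] showed that large teams sharing a fixed number of resources need little communication. Papadimitriou and Yannakakis [4] bounded the loss when the constraints must always hold. For independent managers and $m$ linear inequalities, the argument of Raghavan and Thompson [5] gives a ratio $O(\log m/\log\log m)$ at fixed $\delta$. This says little about a general convex set, for which $m$ may be exponential in $n$. Polylogarithmic ratios without communication were known for particular routing and covering problems [6], [7].

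The closest results for arbitrary constraints concern indivisible activities decided in sequence, each with full knowledge of the earlier ones. There the ratio is $O(\log^2 n)$ [8], and can be $\Omega((\log n/\log\log n)^2)$ [9]; see also [10]. I know of no earlier polylogarithmic bound for arbitrary constraints and simultaneous decisions.

Section I states the problem and the main theorem. Section II proves an inequality for product spaces, from which section III derives the upper bounds. Section IV obtains the lower bounds by means of Radner's random implicit prices. Section V treats indivisible activities run by mutually independent managers, for which cancellation gives a ratio $O(\kappa^2\log^3n)$. Section VI contains some further remarks.

## I. The Team Problem With Constraints That May Be Violated

<u>The Information Structure:</u> The state is $x=(x_1,\dots,x_s)$. The *sources* $x_j$ are independent and take values in arbitrary probability spaces. Manager $i$ observes $y_i=x_{S_i}$, where $S_i$ is a set of at most $r$ sources. These sets may overlap or coincide. Thus $r=1$ describes independent departments, each running any number of activities.

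<u>The Payoff:</u> The coefficient $\gamma_i$ is a non-negative integrable function of $y_i$.

<u>The Constraints:</u> $C$ is a non-empty compact convex subset of $R^n_+$. *Free disposal* means that $0\le a'\le a$ and $a\in C$ imply $a'\in C$.

<u>The Decision Functions:</u> A *plan* is a measurable function $a(x)$ with values in $C$. A *team rule* is a vector $\alpha=(\alpha_i(y_i))$ of bounded non-negative measurable functions.

<u>The Problem:</u> We compare the three values<sup>1/</sup>

$$V=E\max_{a\in C}\gamma\cdot a,$$

$$V(\delta)=\sup\big\{E[\gamma\cdot\alpha\;1_{\alpha\in C}]:\ \alpha\text{ a team rule},\ \text{Prob}[\alpha\notin C]\le\delta\big\},$$

$$W(\kappa)=\sup\big\{E[\gamma\cdot a-\kappa\,\gamma\cdot(\alpha-a)]:\ \alpha\text{ a team rule},\ a\text{ a plan},\ a\le\alpha\big\}.$$

The value $V$ is attained by a plan, and $V(0)$ is the value of Radner's problem. In $W(\kappa)$, the cancellations $\alpha-a$ are remedial activities based on complete information, as proposed in section IV of [1].

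Let $P_r(n,\delta)$ and $Q_r(n,\kappa)$ be the suprema of $V/V(\delta)$ and $V/W(\kappa)$ over all such teams with at most $n$ activities and $V>0$. Both are at least 1. For $u\ge v>0$ put

$$\Psi(u,v)=\Psi(v,u)=\frac{u}{\log(1+u/v)}.$$

Logarithms are natural. The function $\Psi$ is increasing in each variable and homogeneous of degree one.

**Theorem 1.** *For each $r\ge1$ there is a constant $K$ such that, for all $n\ge3$, $0<\delta\le1$ and $\kappa\ge1$, the three numbers*

$$\frac{P_r(n,0)}{n},\qquad \frac{P_r(n,\delta)}{\min\{n,\ \Psi(\log n,\log(n/\delta))^r\}},\qquad \frac{Q_r(n,\kappa)}{\min\{n,\ \Psi(\log n,\log(1+\kappa))^r\}}$$

*lie between $1/K$ and $K$.*

From now on $L=\log n$.

<sup>1/</sup> Constraints on the probability of failure go back to Charnes and Cooper [11]. Proportional cancellation fees are used for sequential problems in [12], [13].

## II. An Inequality for Partly Redrawn States

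Form a second state $x'$ from $x$ as follows. Each source, independently, is *kept* with probability $\rho$, and is otherwise *redrawn* from its own distribution. The pair $(x,x')$ is exchangeable. Write $Tf(x)=E[f(x')\mid x]$ and $\|f\|_p=(Ef^p)^{1/p}$.

**Lemma 1.**<sup>2/</sup> *Let $0<\rho<c\le1/3$, and define $p,q\in(0,1)$ by*

$$1-p=\frac{-\log(1-\rho)}{\log(1+1/c)},\qquad 1-q=\frac\rho c.$$

*Then $E\,f(x)g(x')\ge\|f\|_p\|g\|_q$ for all bounded $f,g\ge0$.*

*Proof.* Suppose first that there is one source. We may assume $Ef=1$. Put $h=Tf=1-\rho+\rho f$ and $\sigma=q/(1-q)=c/\rho-1$. The left side equals $Egh$. Hölder's inequality, applied to $g^q=(gh)^qh^{-q}$, gives

$$Egh\ge\|g\|_q\,(Eh^{-\sigma})^{-1/\sigma}.$$

It is therefore enough to show that

$$\frac1\sigma\log Eh^{-\sigma}+\frac1p\log Ef^p\le0.$$

Since $\log z\le z-1$ and $Ef=1$, the left side is at most $E\,\phi(f)$, where

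$$\phi(z)=\frac{(1-\rho+\rho z)^{-\sigma}-1}{\sigma}+\frac{z^p-1}{p}-(1-\rho)(z-1).$$

We show that $\phi\le0$. Put $\varepsilon=1-p$. Then $\phi(1)=0$, and

$$\phi'(z)=\rho\big[1-(1+\rho(z-1))^{-c/\rho}\big]-(1-z^{-\varepsilon}).$$

For $z\ge1$ the square bracket is at most $\min\{1,c(z-1)\}$. The function $1-z^{-\varepsilon}$ is concave and increasing. It equals $0$ at $z=1$ and $\rho$ at $z=1+1/c$, so it is at least $\rho\min\{1,c(z-1)\}$. Hence $\phi'(z)\le0$.

For $0<z<1$, convexity gives $z^{-\varepsilon}-1\ge\varepsilon(1-z)$, and also

$$(1-\rho(1-z))^{-c/\rho}-1\le(1-z)\big[(1-\rho)^{-c/\rho}-1\big]\le(1-z)(4^c-1)\le2c(1-z).$$

Moreover $\varepsilon\ge\rho/\log(1+1/c)\ge2c\rho$, because $c\log(1+1/c)\le\frac13\log4<\frac12$. Hence $\phi'(z)\ge0$. This settles the case of one source.

For $s$ sources, condition on the first $s-1$ pairs $(x_j,x_j')$ and apply this case to the last pair. This replaces $f$ and $g$ by their $p$- and $q$-means over the last source. Induction completes the proof. Q.E.D.

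**Lemma 2.** *Let $u,v\ge1$ and $\rho=1/(12\,\Psi(u,v))$. Then $\rho\le1/12$, and every $f$ with $0\le f\le1$ and $Ef\ge e^{-u}$ satisfies*

$$\text{Prob}\big[Tf<\tfrac12Ef\big]\le e^{-v}.$$

*Proof.* We claim that if also $0\le g\le1$ and $Eg\ge e^{-v}$, then

$$(1)\qquad E\,f(x)g(x')\ge\tfrac12\,Ef\,Eg.$$

The claim is symmetric in $(f,u)$ and $(g,v)$, so assume $z=u/v\ge1$. Take $c=1/(3\sqrt z)$ in Lemma 1. Since $\log(1+z)\le\sqrt z$,

$$1-q=\frac{\rho}{c}=\frac{\sqrt z\,\log(1+z)}{4u}\le\frac1{4v}.$$

In particular $\rho\le c/4\le1/12$. Next, $-\log(1-\rho)\le\frac{12}{11}\rho$ and $\log(1+3\sqrt z)\ge\frac12\log(1+z)$, so $1-p\le2/(11u)$. It follows that

$$u\,(1/p-1)\le2/9,\qquad v\,(1/q-1)\le1/3.$$

Since $f^p\ge f$ and $g^q\ge g$, Lemma 1 gives

$$E\,f(x)g(x')\ge(Ef)^{1/p}(Eg)^{1/q}\ge e^{-5/9}\,Ef\,Eg,$$

which proves (1). If the event $Tf<\frac12Ef$ had probability greater than $e^{-v}$, its indicator $g$ would contradict (1). Q.E.D.

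<sup>2/</sup> This is a reverse hypercontractive inequality, of the kind found by Borell [14]. For general product spaces, Mossel, Oleszkiewicz and Sen [15] obtain it when $\rho$ is at most of order $(1-p)(1-q)$. Lemma 1 allows $\rho$, $1-p$ and $1-q$ all to be of the same order. The sharp powers in Theorem 1 depend on this improvement.

## III. A Decision Rule That Needs No Communication

Given a plan $a$, put $\bar a_i(y_i)=E[a_i\mid y_i]$. The vector $\bar a$ need not lie in $C$, since each coordinate is averaged over a different set of states. The next theorem, which does not involve the payoff, shows that a modest reduction brings it back.

**Theorem 2.** *Let $n\ge3$, $v\ge1$ and $\theta=\frac14\,(14\,\Psi(L,v))^{-r}$. For every plan $a$ there is a plan $\hat a$ such that, for each activity $i$ and each set $J$ of at most $r$ sources,*

$$(2)\qquad \text{Prob}\big[\theta\bar a_i>\hat a_i\ \big|\ x_J\big]\le e^{-v}\quad\text{a.e.}$$

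*Proof.* Let $m_i$ be the largest value of the $i$th coordinate on $C$. By free disposal and convexity, the vector $m/n$ lies in $C$. Take $\rho=1/(12\,\Psi(L,v))$ and define

$$\hat a(x)=\tfrac12\,m/n+\tfrac12\,E[a(x')\mid x].$$

This is a plan, since $C$ is closed and convex.

Fix $i$, $J$ and the values of all sources in $S_i\cup J$. If $\bar a_i\le m_i/n$, then $\theta\bar a_i\le\hat a_i$ whatever the other sources are.

Otherwise let $O$ be the set of sources outside $S_i\cup J$, and put

$$f(x_O)=E[a_i\mid x_{S_i},x_O]\,/\,m_i.$$

Then $0\le f\le1$, and the mean of $f$ over $x_O$ is $\bar a_i/m_i\ge e^{-L}$. Consider the event that all sources in $S_i$ are kept and all sources in $J\setminus S_i$ are redrawn. Its probability is at least $(\rho(1-\rho))^r\ge4\theta$. Counting only this event, we get

$$\hat a_i(x)\ge2\theta\,m_i\,Tf(x_O).$$

By Lemma 2 the right side is at least $\theta\bar a_i$, except on a set of $x_O$ of probability at most $e^{-v}$. Q.E.D.

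<u>The upper bounds in Theorem 1.</u> The constant rule $m/n$ never leaves $C$ and earns at least $V/n$. So both ratios are at most $n$.

Now let $a$ be a plan attaining $V$, and use the team rule $\alpha=\theta\bar a$. Because $\gamma_i$ is a function of $y_i$, we have $E\,\gamma\cdot\alpha=\theta V$.

For $V(\delta)$ take $v=\log(2n/\delta)$. If $\alpha\le\hat a$, then $\alpha\in C$. Summing (2) over the activities, with $J=S_j$, gives

$$\text{Prob}[\alpha\notin C\mid y_j]\le\delta/2\le1/2\quad\text{for every }j.$$

So the rule is admissible, and each term $E\gamma_j\alpha_j$ keeps at least half its value on the event $\alpha\in C$. Thus $V(\delta)\ge\theta V/2$.

For $W(\kappa)$ take $v=\log(2+2\kappa)$, and cut $\alpha$ back to the coordinatewise minimum of $\alpha$ and $\hat a$. By (2) with $J=S_i$, the expected profit cancelled is at most $e^{-v}\theta V$. Thus

$$W(\kappa)\ge\theta V-(1+\kappa)e^{-v}\theta V=\theta V/2.$$

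In each case $v$ is at most twice the second argument of $\Psi$ in Theorem 1. This proves the upper bounds.

## IV. Random Implicit Prices and the Lower Bounds

Since the ratios are at least 1, we may assume that $n$ exceeds a constant depending on $r$. We use the fact that a binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$.

### 1. A Bound From Prices

The following is the easy half of the duality in section III of [1].

**Lemma 3.** *Suppose the random prices $\lambda_i(x)$ satisfy $0\le\lambda_i\le(1+\kappa)\gamma_i$ and $E[\lambda_i\mid y_i]\ge\gamma_i$. Then $W(\kappa)\le E\max_{a\in C}\lambda\cdot a$.*

*Proof.* If $a\le\alpha$, then

$$\gamma\cdot a-\kappa\gamma\cdot(\alpha-a)=\lambda\cdot a+((1+\kappa)\gamma-\lambda)\cdot a-\kappa\gamma\cdot\alpha\le\lambda\cdot a+(\gamma-\lambda)\cdot\alpha.$$

For a team rule $\alpha$, the last term has expectation at most zero. Q.E.D.

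### 2. Very Strict Constraints

Let $\ell$ stand for $\log(1+\kappa)$ or $\log(1/\delta)$, and suppose $\ell\ge L^2$. In this range an extension of Radner's example is enough.

Put $t=\lfloor\min\{n^{1/r},\ell/\log\ell\}\rfloor$, or $t=\lfloor n^{1/r}\rfloor$ if $\delta=0$. Take $t$ sources, each *live* with probability $\pi=r/t$ and otherwise idle. Then $\pi^t>e^{-\ell}$. There is one activity for each set of $r$ sources, and its manager observes those sources. Its coefficient is 1 if they are all live, and 0 otherwise. The constraint is $\sum a_i\le1$. Thus $V\ge1/2$.

In the first problem $\delta<\pi^t$, so the constraint must hold when all $t$ sources are live. Hence $V(\delta)\le\pi^r$. In the second, give every activity the price $\pi^{r-t}$ when all sources are live, and 0 otherwise. Lemma 3 gives $W(\kappa)\le\pi^r$.

Either ratio is therefore at least $\frac12(t/r)^r$. Since $\ell\ge L^2$, we have $\Psi(L,\ell)\le2\ell/\log\ell$ and $\Psi(L,L+\ell)\le 2\Psi(L,\ell)$. This proves the lower bounds in this range, including $\delta=0$.

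### 3. The Main Example

**Lemma 4.** *Let $t\ge k\ge r$ be integers, $0<w\le1/2$ and $\kappa\ge1$. Suppose that*

$$(3)\qquad t\log(t/k)+2wt\le\tfrac12\log(1+\kappa),$$

$$(4)\qquad (2r+1)\big(10+8\log t+4k\log(1/w)+8wt\big)\le\log n.$$

*Then there is a team with at most $n$ activities for which $V/W(\kappa)\ge\frac1{12}(t/r)^r$. Its coefficients are 0 or 1, its set $C$ lies in the unit cube, and $V\ge1/2$.*

*Proof.* Put $\pi=k/t$, $\Gamma=t^2w^{-k}(1-w)^{-t}$ and $N=\lceil10^4\Gamma^4\rceil$. There are $t$ sources, each with its own stock of $N$ *tokens*. A source is live with probability $\pi$, and then shows one of its tokens, chosen uniformly. A *pattern* is a set of tokens belonging to different sources. The state is the pattern $X$ of tokens shown.

We first find sets of tokens $D_1,\dots,D_N$ with three properties. Below, $F$ is any pattern of size $k$, and $R$ is any subset of $F$ of size $r$.

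(a) At least $\frac12Nw^{k-r}$ of the sets $D_\omega$ contain $F\setminus R$.

(b) If $X$ is a pattern of size $t$ with $F\cap X=R$, then at most $2Nw^{k-r}(1-w)^{t-r}$ of the $D_\omega$ both contain $F\setminus R$ and are disjoint from $X\setminus R$.

(c) Each $D_\omega$ contains at most a fraction $w+1/(8t)$ of the tokens of each source.

Put each token in each $D_\omega$ independently with probability $w$. The counts in (a) and (b) are binomial, with means $Nw^{k-r}$ and $Nw^{k-r}(1-w)^{t-r}$. By the Chernoff and Hoeffding bounds, each single requirement in (a)–(c) fails with probability at most $\exp(-N/(32\Gamma))$. The number of requirements is at most $3(N+1)^{2t}\le\exp(3\Gamma\sqrt N)$. Since $\sqrt N\ge100\Gamma^2$, some choice meets them all.

*The team.* The activities are the pairs $(R,\omega)$, where $R$ is a pattern of size $r$ and $1\le\omega\le N$. There are at most $N^{2r+1}$ of them, which is at most $n$ by (4). The manager of $(R,\omega)$ observes the $r$ sources of $R$. His coefficient is 1 if $R\subset X$, and 0 otherwise.

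For each pattern $F$ of size $k$, let $a^F$ be the indicator of the activities $(R,\omega)$ with $R\subset F$ and $F\setminus R\subset D_\omega$. Let $C$ consist of all non-negative vectors lying below some convex combination of the $a^F$.

If at least $k$ sources are live, the pooled firm can use $a^F$ for some $F\subset X$. So by (a), $V\ge1/2$ and

$$(5)\qquad V\ge\tfrac14\binom kr Nw^{k-r}.$$

*The prices.* Give activity $(R,\omega)$ the price $\frac43(\pi(1-w))^{r-t}$ if all sources are live, $R\subset X$, and $X\setminus R$ is disjoint from $D_\omega$. Otherwise give it the price 0. Given $R\subset X$, property (c) shows that the price is positive with probability at least

$$\pi^{t-r}\Big(1-w-\frac1{8t}\Big)^{t-r}\ge\tfrac34\,(\pi(1-w))^{t-r}.$$

By (3), and since $\log\frac43\le\frac12\log(1+\kappa)$, no price exceeds $1+\kappa$. So Lemma 3 applies.

Suppose that $(R,\omega)$ has a positive price and is used by $a^F$. Then $R\subset F\cap X$. Any further token of $F\cap X$ would have to lie both inside and outside $D_\omega$, so $R=F\cap X$. Thus at most one of the $\binom kr$ subsets of $F$ contributes to $\lambda\cdot a^F$. By (b),

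$$\lambda\cdot a^F\le\tfrac83\,\pi^{r-t}Nw^{k-r},$$

and the same bound holds throughout $C$. The prices vanish unless all sources are live, which has probability $\pi^t$. Hence

$$W(\kappa)\le\tfrac83\,\pi^rNw^{k-r}.$$

Compare this with (5), using $\binom kr\ge(k/r)^r$. Q.E.D.

<u>Choice of the parameters.</u> Let $\ell=\log(1+\kappa)$, and suppose $\ell\le L^3$. Put

$$z=\max\{L/\ell,\ \ell/L\},\qquad w=\frac1{1+z},\qquad \eta=\frac1{40(2r+1)},\qquad t=\lfloor\eta\,\Psi(L,\ell)\rfloor.$$

For large $n$ we have $t\ge r$. Take $k=t$ if $\ell\le L$, and $k=\max\{r,\lceil wt\rceil\}$ if $\ell>L$. In both cases

$$wt\le\frac{\eta\min\{L,\ell\}}{\log(1+z)}\le2\eta\min\{L,\ell\},\qquad t\log\frac tk\le\eta\ell,\qquad k\log\frac1w\le\eta L+r\log(1+z).$$

The left side of (3) is at most $5\eta\ell\le\ell/2$. The left side of (4) is at most $L/2+O(\log L)$. So Lemma 4 applies for large $n$, and gives a ratio at least of order $\Psi(L,\ell)^r$. Together with part 2, this completes the proof for $Q_r$.

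### 4. From Fees to Probabilities of Failure

It remains to bound $P_r(n,\delta)$ when $\log(1/\delta)<L^2$. Put $n_0=\lfloor n^{1/4}\rfloor$ and $\kappa=n_0/\delta$. For large $n$ we have $\log(1+\kappa)\le(\log n_0)^3$. Part 3 therefore supplies a team with at most $n_0$ activities; call its values $V_0$ and $W_0$.

Form a firm from $n_0^3$ independent copies of this team, with the product of their constraint sets. It has at most $n$ activities, and $V=n_0^3V_0$.

Take any team rule that fails with probability at most $\delta$. We may truncate all levels at 1, since this changes nothing in the states where the rule succeeds. Let copy $h$ fail with probability $\delta_h$, and let $U_h$ be its expected profit, counted only when that copy does not fail. Cancelling all its activities upon failure is one possible remedy, so

$$U_h\le W_0+\kappa n_0\delta_h.$$

By independence, the firm earns

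$$\sum_hU_h\prod_{h'\ne h}(1-\delta_{h'})\le n_0^3W_0+\kappa n_0\,\text{Prob}[\text{exactly one copy fails}]\le n_0^3W_0+n_0^2.$$

Hence $V(\delta)/V\le W_0/V_0+2/n_0$. For large $n$,

$$\Psi(\log n_0,\log(1+\kappa))\ge\tfrac15\,\Psi(L,\log(n/\delta)).$$

So the first term is $O(\Psi(L,\log(n/\delta))^{-r})$. The second is of smaller order, because this value of $\Psi$ is $O(L^2)$. Theorem 1 is proved. Q.E.D.

## V. Indivisible Activities

The proof of Theorem 2 averages plans, and so needs convexity. When cancellation is possible, a different argument does without it. In this section only, we make the following

<u>Assumption:</u> The $y_i$ are mutually independent, and all levels are 0 or 1. The feasible sets of activities form an arbitrary family closed under taking subsets.

**Theorem 3.** *Under this assumption, $V\le K\kappa^2(\log n)^3\,W(\kappa)$ for $n\ge3$ and $\kappa\ge1$, where $K$ is an absolute constant.*

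Write $I$ for mutual information, $h$ for binary entropy, and $d(a,b)$ for the relative entropy of a coin of bias $a$ with respect to one of bias $b$. We use the standard bounds

$$z\log\frac1z\le h(z)\le z\log\frac ez,\qquad d(a,b)\ge a\log\frac a{eb},\qquad d(a,b)\ge\frac{(b-a)^2}{2b}\ \ (a\le b).$$

*Proof.*<sup>3/</sup> Discard the activities that are infeasible alone, and scale so that $V=1$. Always running the activity with the largest $E\gamma_i$ earns at least $1/n$, so we may assume $\kappa\le n$.

*Reduction to one scale.* Since $E\max\gamma_i\le1$, some coefficient exceeds $4\kappa$ with probability at most $1/(4\kappa)$. Consider starting $i$ when $\gamma_i>4\kappa$, and cancelling everything if two or more activities start. By independence, this earns at least half of $\sum_iE[\gamma_i1_{\gamma_i>4\kappa}]$. We are done if that sum is at least $1/4$.

Otherwise the coefficients in $(1/(4n),4\kappa]$ contribute at least $1/2$ to $V$. Cover this range by $B=O(L)$ intervals $(\xi,2\xi]$ with $\xi\le4\kappa$. For each interval let $A=\{i:\xi<\gamma_i\le2\xi\}$, let $G$ be the part of the pooled firm's best set lying in $A$, and let $k=E|G|$. Fix an interval with $\xi k\ge1/(4B)$. Then $\Lambda=\log(en/k)$ satisfies $1\le\Lambda=O(L)$. Put

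$$M=\lceil512\kappa^2\Lambda\rceil,\qquad \tau=1/(2M\Lambda).$$

*A nearly independent sample.* Given $x$, draw independent subsets $G^1,\dots,G^{M+1}$ of $G$, keeping each element independently with probability $\tau$. These sets are feasible. Let $G^j_i$ be the indicator of $i\in G^j$, and let $s_i=\text{Prob}[i\in G]$. By concavity,

$$(6)\qquad \sum_iI(G^j_i;x)=\sum_i\big[h(\tau s_i)-s_ih(\tau)\big]\le\sum_i\tau s_i\log\frac e{s_i}\le\tau k\Lambda.$$

For $j\le M$ put $\Delta_j=\sum_iI(G^j_i;G^j_{<i}\mid G^{<j})$. The $i$th term is unchanged if $G^j_i$ is replaced by $G^{M+1}_i$. It is therefore at most $I(G^{M+1}_i;G^j\mid G^{<j})$. The chain rule, data processing and (6) now give $\sum_j\Delta_j\le\tau k\Lambda$. Fix $j$ with $\Delta_j\le\tau k\Lambda/M$, and write

$$H=G^{<j},\qquad q_i=\text{Prob}[G^j_i=1\mid H],\qquad q_i'=\text{Prob}[G^j_i=1\mid H,G^j_{<i}].$$

Given $H$, generate a set with the conditional law of $G^j$ from independent uniform variables $U_i$, by including $i$ when $U_i\le q_i'$. Let $Z=\{i:U_i\le q_i\}$. Given $H$, the elements enter $Z$ independently, and $E|Z|=\tau k$.

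Let $\nu(Z)$ be the least number of deletions that make $Z$ feasible. Compare $Z$ with the feasible set just generated. Since $\Delta_j=\sum_iE\,d(q_i',q_i)$, the Cauchy–Schwarz inequality gives

$$(7)\qquad E\,\nu(Z)\le\sum_iE(q_i-q_i')_+\le\sqrt{2\tau k\Delta_j}\le\frac{\tau k}{16\kappa}.$$

*Most of the sample can be imitated.* Put $p_i=\text{Prob}[i\in A]$ and $p_i'=\text{Prob}[i\in A\mid H]$, so that $p_i'\ge q_i/\tau$. The events $i\in A$ are independent, and the indicators making up $H$ are independent given $x$. So by (6),

$$\sum_iE\,d(p_i',p_i)\le I(x;H)\le M\tau k\Lambda=k/2.$$

If $q_i>p_i$, then $p_i'/p_i>1/\tau>e^2$, so $d(p_i',p_i)\ge p_i'\ge q_i/\tau$. Such indices therefore contribute at most $\tau k/2$ to $E|Z|$. The set $Z'=\{i\in Z:q_i\le p_i\}$ thus has $E|Z'|\ge\tau k/2$, and $\nu(Z')\le\nu(Z)$.

*The rule.* Draw $H$ in advance, independently of the actual state. If $q_i\le p_i$, manager $i$ starts with probability $q_i/p_i$ when $\gamma_i\in(\xi,2\xi]$. In all other cases he does not start. The set started has the law of $Z'$. By (7), the expected payoff is at least

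$$\xi\,E|Z'|-2\xi(1+\kappa)\,E\,\nu(Z')\ge\frac{\xi\tau k}4\ge\frac{\tau}{16B}.$$

Some outcome of these lotteries does at least as well, and defines a team rule. Finally, $B/\tau=O(\kappa^2L^3)$. Q.E.D.

I do not claim that this bound is sharp.

<sup>3/</sup> The division into scales is as in [8]. Weakening dependence by conditioning on a sample is an idea of Montanari [16] and of Raghavendra and Tan [17]. The coupling is Marton's [18].

## VI. Further Remarks

We return to the assumptions of section I.

<u>Decisions in sequence.</u> Let $r=1$, and suppose the managers present the requests $\theta\bar a_i$ one at a time, in any order. A custodian grants each request unless it would take the firm out of $C$. The constraint then holds with certainty, and all requests are granted when $\theta\bar a\in C$. By section III with $\delta=1$, the firm earns a fraction $\Omega(1/\log n)$ of $V$. By [9], this is impossible in general for indivisible activities.

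<u>Random input requirements.</u> Suppose each activity uses non-negative amounts of $m$ inputs, at rates that depend on its manager's information. Suppose the vector of total inputs must lie in a compact convex set with free disposal. Theorem 2 then applies to the $nm$ input quantities. So $\theta\bar a$ meets this random constraint with probability at least $1-\delta$, if $nm$ replaces $n$ in the choice of $\theta$.

<u>An inequality for norms.</u> Let $\|\cdot\|$ be any norm on $R^n$ that is increasing in the absolute values of the coordinates. If $\|a(x)\|\le1$ for all $x$, then

$$E\,\big\|\big(E[a_1\mid y_1],\dots,E[a_n\mid y_n]\big)\big\|\le K(\log n)^r,$$

where $K$ depends only on $r$. To see this, apply Theorem 2 to $|a|$ with $v=2L$. The norm on the left is then at most $1/\theta$ with probability at least $1-1/n$, and it is always at most $n$.

The order is attained by the team of Lemma 4 with $k=t$ and $w=1/2$. There $E\,\lambda\cdot\bar a\ge V$ for the best plan, while $\lambda\cdot a\le\frac83Nw^{k-r}$ on $C$ in every state. For nested information, the corresponding constant can be a power of $n$ [19].

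<u>Mutually independent managers.</u> In Lemma 4 many managers see the same source. If the $y_i$ are required to be mutually independent, the order $\log n/\log\log n$ for fixed $\kappa\ge1$ is still attained, by the following version of an example in [20].

Take $(2k)^k$ groups of $k$ activities, so that $k$ is of order $\log n/\log\log n$. Each coefficient is independently 1 with probability $1/(2k)$, and 0 otherwise. Require the largest levels of the several groups to sum to at most 1. Then $V\ge(1-1/e)k$. Give an activity the price 2 when it is the only profitable one in its group, and 0 otherwise. Lemma 3 gives $W(\kappa)\le2$ for every $\kappa\ge1$.

The replication of section IV.4 carries this lower bound over to fixed $\delta>0$. For that problem, with mutually independent managers, the worst ratio thus has order between $\log n/\log\log n$ and $\log n$. I have not determined where it lies.
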